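\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{\LARGE \bf Integral control of a class of port-Hamiltonian systems: a necessary and sufficient condition for global disturbance rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider global regulation of the $p$ unactuated states of a known port-Hamiltonian plant under constant matched and unmatched disturbances of unknown size. The interconnection and damping matrices may depend on the whole state. We assume a control Lyapunov condition, which holds, for example, if the Hamiltonian is separable and strongly convex and the interconnection between the actuated and unactuated states has uniformly full rank. It is shown that a smooth dynamic state feedback achieving global asymptotic and local exponential stability for every disturbance exists if and only if a steady-state map has a smooth right inverse. In that case $p+1$ controller states suffice, and for some plants $p$ do not. The closed loop admits a port-Hamiltonian form in the original coordinates. The result also covers fully actuated mechanical systems with non-constant mass matrix.
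\end{abstract}

\section{Introduction}

Port-Hamiltonian (pH) models express a physical system through its stored energy and the way that energy is exchanged and dissipated \cite{Schaft2014}. Passivity-based designs use this description to place an energy minimum at the operating point \cite{Ortega2002}. Constant disturbances move the system away from that point, and integral action is the usual remedy.

The design is difficult when the regulated variables are not passive outputs and the disturbances are unmatched. Solutions based on a change of coordinates were developed in \cite{Donaire2009,Ortega2012,Romero2013}. In particular, \cite{Ortega2012} characterises local solvability in terms of the linearised plant and gives a global solution for a class of mechanical systems.

Ferguson, Donaire and Middleton \cite{FDM} removed the change of coordinates and proved global rejection of simultaneous matched and unmatched disturbances. They require a separable, strongly convex Hamiltonian, and all matrices acting on the actuated states must be constant. The closest later work is \cite{FDOM}. It dispenses with separability and convexity, but it assumes detectability and requires the unmatched disturbance to enter through the interconnection matrix. When that matrix varies with the state, a constant disturbance is generally not of this form. Other developments concern matched disturbances \cite{FDOM2020,Harandi2026}, input-to-state stability under unmatched disturbances \cite{Chan2022} and underactuated mechanical systems \cite{Franco2024}.

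Outside the pH framework, global results are available for strict-feedback systems by adaptive backstepping \cite{KKK} and for systems that can be made incrementally stable \cite{Giaccagli2022}. Exact criteria for PID control of a class of uncertain systems are given in \cite{Zhao2026}. A pH plant with state-dependent interconnection, however, need not even have a well-defined relative degree. To the best of our knowledge, it has not been determined when the global problem is solvable for such plants.

This paper answers that question under a control Lyapunov assumption. The assumption holds for every plant for which \cite{FDM} rejects unmatched disturbances, and it requires neither constant matrices, separability nor convexity. We prove that global asymptotic and local exponential regulation by smooth dynamic state feedback is possible exactly when the steady-state equation has a solution that is smooth in the disturbance. No detectability condition or bound on the disturbances is used. The controller has one more state than that of \cite{FDM}, and this state cannot be removed in general.

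The construction draws on high-gain integral control \cite{Khalil2000}, nonlinear damping \cite{KKK} and dynamic gains \cite{Praly2003}. It also cycles through control values, an idea found in M{\aa}rtensson's universal controller \cite{Martensson1985} and in the time-varying stabilisers of Coron and Rosier \cite{Coron1994}. Here a single state drives both the cycling and the gains, and it converges to a value that does not depend on the initial condition.

Section \ref{sec:basic} recalls the model and the result of \cite{FDM}. Section \ref{sec:main} contains the main result, Proposition \ref{prop:main}. The pH form of the closed loop is treated in Section \ref{sec:ph}, examples are given in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes.

\section{Basic results on port-Hamiltonian systems}\label{sec:basic}

\subsection{Port-Hamiltonian systems}

As in \cite{FDM}, the plant is
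\begin{equation}\label{plant}
\dot x_1=f(x)+u-d_1,\qquad \dot x_2=\phi(x)-d_2,
\end{equation}
where
\begin{equation*}
\begin{bmatrix}f\\ \phi\end{bmatrix}=
\begin{bmatrix}J_1-R_1&J_{12}\\-J_{12}^\top&J_2-R_2\end{bmatrix}
\begin{bmatrix}\nabla_{x_1}\Ham\\ \nabla_{x_2}\Ham\end{bmatrix}.
\end{equation*}
Here $x_1,u\in\R^m$, $x_2\in\R^p$ with $p\le m$, $J_i=-J_i^\top$ and $R_i=R_i^\top\ge0$. The Hamiltonian $\Ham$ and all matrices are smooth ($C^\infty$) functions of $x=\col(x_1,x_2)$. The disturbance $d=\col(d_1,d_2)$ is constant and unknown. The set-point $x_2^*$ is translated to the origin, and whenever $\Ham$ is assumed convex its minimum is understood to lie on $x_2=0$. We write $|\cdot|$ for Euclidean and induced norms.

\subsection{Integral action with constant matrices}

The controller of \cite{FDM} is
\begin{equation}\label{old}
\begin{split}
u&=(J_1-R_1)\nabla_{x_1}\Ham_c(E_0^\top x_1-\zeta),\\
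\dot\zeta&=E_0^\top J_{12}\nabla_{x_2}\Ham,
\end{split}
\end{equation}
with $\zeta\in\R^p$, a constant matrix $E_0$ and a strictly convex $\Ham_c$. Proposition 3 of \cite{FDM} gives a globally asymptotically stable equilibrium with $x_2=0$. Its hypotheses include that $\Ham=\Ham_1(x_1)+\Ham_2(x_2)$ is strongly convex, that $R_1>0$, that $J_{12}$ has full rank, and that $J_1$, $R_1$ and $J_{12}$ are constant.

The extension in \cite{FDOM} treats disturbances $d_2=J_{12}^\top(x)\bar d$ with $\bar d$ constant. It regulates $\nabla_{x_2}\Ham$ to zero, which for non-separable $\Ham$ need not give $x_2=0$.

\section{Integral action with state-dependent interconnection}\label{sec:main}

\subsection{Problem formulation}

A controller of order $\nu$ is a smooth system
\begin{equation*}
u=u_c(x,x_c),\qquad \dot x_c=f_c(x,x_c),\qquad x_c\in\R^\nu,
\end{equation*}
that does not depend on $d$. It \emph{solves the regulation problem} if, for every $d\in\R^{m+p}$, the closed loop has an equilibrium with $x_2=0$ that is globally asymptotically and locally exponentially stable. Section \ref{sec:ph} shows that such a closed loop always has a pH form.

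\begin{assumption}\label{ass}
There is a smooth, positive definite, radially unbounded $V:\R^p\to\R$ with $\nabla^2V(0)>0$ such that
\begin{equation*}
\inf_{x_1}\nabla V(x_2)^\top\phi(x_1,x_2)=-\infty\quad\text{for every }x_2\ne0 .
\end{equation*}
\end{assumption}

The pH structure supplies such a function under mild conditions.

\begin{lemma}\label{lem:ass}
Let $J_{12}$ have rank $p$ everywhere. Suppose that, for each $x_2$, $x_1^\top\nabla_{x_1}\Ham>0$ for large $|x_1|$ and
\begin{equation}\label{coercive}
\lambda_{\min}(J_{12}^\top J_{12})\,|\nabla_{x_1}\Ham|^2\to\infty\quad\text{as }|x_1|\to\infty .
\end{equation}
Then Assumption \ref{ass} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\Ham=\Ham_1(x_1)+\Ham_2(x_2)$, where $\Ham_2$ is radially unbounded and its only critical point is a nondegenerate minimum at $0$;
\item[(b)] $J_2=R_2=0$.
\end{enumerate}
\end{lemma}

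\begin{IEEEproof}
Take $V=\Ham_2-\Ham_2(0)$ in (a) and $V=|x_2|^2$ in (b). Fix $x_2\ne0$ and put $j(x_1)=J_{12}\nabla V$. In both cases $\nabla V^\top\phi\le-j^\top\nabla_{x_1}\Ham$.

On any large sphere in $\R^m$, the field $\nabla_{x_1}\Ham$ points outward and has degree one. The field $-j$ has no zeros in the ball and has degree zero. The straight-line homotopy between them must therefore vanish at some point of the sphere. There $j$ is a positive multiple of $\nabla_{x_1}\Ham$, so $j^\top\nabla_{x_1}\Ham=|j||\nabla_{x_1}\Ham|$. By \eqref{coercive}, this tends to infinity with the radius.
\end{IEEEproof}

\begin{remark}\label{rem:ass}
Case (a) applies whenever $\Ham$ is separable and strongly convex and $\inf_{x_1}\lambda_{\min}(J_{12}^\top J_{12})>0$ for each $x_2$.
\end{remark}

Solvability will be decided by the \emph{steady-state map} $\phi_0(x_1)=\phi(x_1,0)$. In case (a) it is $\phi_0=-J_{12}^\top(x_1,0)\nabla\Ham_1(x_1)$. A right inverse of $\phi_0$ is a map $\sigma:\R^p\to\R^m$ with
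\begin{equation}\label{section}
\phi(\sigma(v),0)=v\quad\text{for all }v\in\R^p .
\end{equation}

\subsection{Necessary conditions}

The first result does not use Assumption \ref{ass}. The bound $\nu\ge p$ is the familiar internal model requirement \cite{Francis1976}.

\begin{proposition}\label{prop:nec}
If a controller of order $\nu$ solves the regulation problem, then $\phi_0$ has a smooth right inverse and $\nu\ge p$. If $\nu=p$, the Jacobian of $\phi_0$ has rank $p$ everywhere. If $m=p$, then $\phi_0$ is a diffeomorphism.
\end{proposition}

\begin{IEEEproof}
For each $d$ the closed loop has exactly one equilibrium, and its Jacobian there is Hurwitz \cite[Cor.~4.3]{KhalilBook}. By the implicit function theorem, the components $\iota(d)=(\bar x_1(d),\bar x_c(d))$ of this equilibrium are smooth in $d$. Define
\begin{equation*}
\Theta(x_1,x_c)=\col\big(f(x_1,0)+u_c(x_1,0,x_c),\ \phi_0(x_1)\big).
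\end{equation*}
The equilibrium equations give $\Theta(\iota(d))=d$. Hence $\sigma(v)=\bar x_1(\col(0,v))$ satisfies \eqref{section}, and differentiation gives $m+\nu\ge m+p$.

If $\nu=p$, the image of $\iota$ is open by the inverse function theorem. It is also closed, being the fixed-point set of $\iota\circ\Theta$. Thus $\iota$ is onto, $\Theta$ is a diffeomorphism, and its component $\phi_0$ has rank $p$ everywhere. If $m=p$, the same argument applies to the pair $\sigma,\phi_0$.
\end{IEEEproof}

\subsection{Integral control}

From here to the end of Section \ref{sec:stab}, Assumption \ref{ass} holds and $\sigma$ is a smooth solution of \eqref{section}. Fix $V_0>0$ and $c\ge1$ such that, wherever $V\le V_0$,
\begin{equation}\label{localV}
\nabla V^\top x_2\ge V,\quad |\nabla V|\le c\sqrt V,\quad |x_2|\le c\sqrt V .
\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Write $\br{y}=\sqrt{1+|y|^2}$, which is $1$-Lipschitz, and $D=\br d$.

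The controller states are $\zeta\in\R^p$ and $r\in(1,\infty)$. The design involves smooth functions $k(r)\ge1$, $\theta(s)\in[0,1]$, $\gamma(s)\in\R^m$, $K(x,\zeta,r)\ge2$ and $\mu(r)\in(0,1]$, defined for $r,s\ge1$. Set
\begin{align*}
\xi&=kx_2,\qquad v=\zeta-\xi,\\
N&=\Big(\frac{k}{22cr}\Big)^2V(x_2),\qquad s=r+N,\\
\alpha&=\sigma(v)+[1-\chi(N-2)]\,\theta(s)\,[\gamma(s)-\sigma(v)],\\
e&=x_1-\alpha,\qquad u_0=-Ke,\qquad \hat d=\col(u_0,\phi(x)),\\
\omega&=\chi(k^3|x_2|-1)\,\chi(|\zeta|/r-1)\,\chi(\br{\hat d}+5-r).
\end{align*}
Note that $\alpha$ depends only on $(x_2,\zeta,r)$. The control law is
\begin{equation}\label{ctrl}
\begin{split}
\dot\zeta&=\sqrt k\,\big[\chi(|v|/r-3)\,v-\zeta\big],\\
\dot r&=1-\omega+\omega\,\mu(r)\tanh(\br{\hat d}+7-r),\\
u&=-f(x)+u_0+u_f,\qquad u_f=\partial_\zeta\alpha\,\dot\zeta+\partial_r\alpha\,\dot r .
\end{split}
\end{equation}
It is smooth, because the cut-offs are constant near the points where the norms are not differentiable. We always have $-\mu\le\dot r\le1$, and $\dot r=1$ for $r\le5$. The coordinate $\log(r-1)$ therefore makes \eqref{ctrl} a controller on $\R^{p+1}$. The closed-loop state is $w=\col(x,\zeta,r)$, and
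\begin{equation}\label{edot}
\dot e=-Ke-d_1-\partial_{x_2}\alpha\,(\phi-d_2).
\end{equation}

The term $u_0$ makes $x_1$ follow $\alpha$. Near the equilibrium, $\alpha=\sigma(\zeta-kx_2)$ and $\dot\zeta=-k^{3/2}x_2$, which is proportional-integral action. For large $N$, $\alpha$ runs through a list of trial values as $s$ increases, and this holds back the growth of $s$. Since $r$ grows at unit rate there, $N=s-r$ is forced down.

\subsection{Selection of the design functions}\label{sec:design}

\begin{lemma}\label{lem:gain}
For any locally bounded $G:[1,\infty)\to[1,\infty)$ there are smooth functions $h>0$ and $k\ge G$ with $h+|h'|\le1/G$ and $|k'|\le k^{4/3}$.
\end{lemma}

\begin{IEEEproof}
Let $h_0\ge0$ be smooth and positive exactly on $(-1,1)$. Put $h(r)=\sum_{n\ge1}\epsilon_nh_0(r-n)$, with $\epsilon_n>0$ so small that $h+|h'|\le1/(3G)$. Then take $k=h^{-3}$.
\end{IEEEproof}

The functions are chosen in four steps. No step depends on $d$ or on a later step.

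\emph{Step 1: the gain $k$.} Let $B=\partial_{x_1}\phi$, $C=\partial_{x_2}\phi$ and $\Sigma=\sigma'(v)$. By \eqref{section}, $\phi=v$ and $B\Sigma=I$ at $x=(\sigma(v),0)$. The mean value theorem on compact sets gives a nondecreasing $L(r)\ge(11+44c^2)r$ with the following property. For every number $k\ge1$, the bounds
\begin{equation}\label{box}
|v|\le(9+44c^2)r,\quad |x_2|\le\frac{44c^2r}{k},\quad |x_1-\sigma(v)|\le\frac1k
\end{equation}
imply
\begin{equation}\label{Lbounds}
\begin{gathered}
|\phi-v|\le L/k,\qquad |B\Sigma-I|\le L/k,\\
|B|,\ |C|,\ |\Sigma|,\ |\sigma''(v)|\le L .
\end{gathered}
\end{equation}
By Lemma \ref{lem:gain}, choose $k(r)$ with $|k'|\le k^{4/3}$ and so large that
\begin{equation}\label{kchoice}
\begin{gathered}
\sqrt k\ge30L+4k^{1/3}+47,\\
N\le4\Rightarrow V\le V_0,\qquad k^3|x_2|\le2\Rightarrow N<1 .
\end{gathered}
\end{equation}
The last condition is attainable because $V=O(|x_2|^2)$ near $0$. It ensures that $\dot r=1$ whenever $N\ge1$. By \eqref{localV}, the bounds \eqref{box} and \eqref{Lbounds} hold on
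\begin{equation*}
\Omega=\{w:\ N\le4,\ |\zeta|\le9r,\ |x_1-\sigma(v)|\le1/k\}.
\end{equation*}

\emph{Step 2: the functions $\theta$ and $\gamma$.} Fix an integer $n\ge1$. If $|d|\le n+1$, then
\begin{equation*}
\dot s\le\Lambda_n(x,r):=\nabla_{x_2}s^\top\phi+(n+1)|\nabla_{x_2}s|+|\partial_rs| .
\end{equation*}
The set $\mathcal C_n=\{(x_2,r):r\ge1,\ N\ge4,\ s\le n+1\}$ is compact, and $x_2\neq0$ on it. Also, $\nabla_{x_2}s$ is a positive multiple of $\nabla V$. By Assumption \ref{ass} and a finite subcover, there are finitely many $g_i\in\R^m$ and a number $\eta_n\in(0,1]$ with the following property. Each point of $\mathcal C_n$ has an index $i$ such that
\begin{equation}\label{trial}
\Lambda_n(x,r)<0\quad\text{and}\quad N>3
\end{equation}
whenever $(x_2,r)$ is within $\eta_n$ of that point and $|x_1-g_i|\le\eta_n$. If $\mathcal C_n$ is empty, take $g_1=0$ and $\eta_n=1$.

Let $M_n$ bound $|\phi-d_2|+1$ on the compact set given by $s\le n+1$, $|d|\le n+1$, $|\zeta|\le9(n+1)$ and
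\begin{equation*}
|x_1|\le|\sigma(v)|+\max_i|g_i|+1 .
\end{equation*}
Divide $[n,n+1]$ into at least $2M_n/\eta_n$ equal intervals, called cells. On each cell choose $\theta$ and $\gamma$ to vanish near the endpoints, with $|\gamma|\le\max_i|g_i|$, and such that for each $i$ some point of the cell has $\theta=1$ and $\gamma=g_i$.

Doing this for all $n$ defines $\theta$ and $\gamma$ on $[1,\infty)$. By Lemma \ref{lem:gain}, choose a smooth $\eta(s)>0$ with $\eta\le\eta_n$ on $[n,n+1]$ and $\eta(s)\le1/k(r)$ for $1\le r\le s$.

\emph{Step 3: the gain $K$.} Put $\rho=s/\eta(s)$. Since $|\dot r|\le1$, there is a continuous $A(w)$ such that, for all $d$,
\begin{equation}\label{Abound}
|\dot\rho|/\rho\le AD,\qquad \rho\,|d_1+\partial_{x_2}\alpha(\phi-d_2)|\le AD .
\end{equation}
The set $\Omega$ is bounded for bounded $r$. Lemma \ref{lem:gain} thus gives a smooth $\kappa(r)\ge k^{31}$ with $|\kappa'|\le\kappa^{4/3}$ and $\kappa>A^2r^2+2$ on $\Omega$. By a partition of unity, choose $K$ with $K\ge A^2r^2+2$ everywhere and $K=\kappa(r)$ on a neighbourhood of $\Omega$.

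\emph{Step 4: the rate $\mu$.} On the open set $\Gamma=\{\omega>0\}$,
\begin{equation}\label{Gamma}
k^3|x_2|<2,\qquad|\zeta|<2r,\qquad\br{\hat d}<r-4 .
\end{equation}
In particular $|e|\le|u_0|<r$, so $\Gamma$ is bounded for bounded $r$. Let $\psi(w)\in[0,1]$ be smooth and equal to $1$ on $\Gamma$, with support that is bounded for bounded $r$. On this support, $|x|$ and $D^{-1}|\frac{d}{dt}(\psi x)|$ are bounded by a locally bounded function of $r$. That function is independent of $d$, and also of $\mu$ because $|\dot r|\le1$. By Lemma \ref{lem:gain} there is a smooth $\beta(r)\in(0,1]$ such that $P=\beta\psi x$ satisfies
\begin{equation}\label{Pbounds}
|P|\le\tfrac12,\qquad|\dot P|\le\tfrac12D,\qquad\psi|\beta'||x|\le1 .
\end{equation}
Set $\mu=\beta/(4r)$.

\subsection{Matched and unmatched disturbances}\label{sec:stab}

Fix any $d\in\R^{m+p}$. We first record two estimates that hold along every solution.

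Since $|\chi(|v|/r-3)v|\le4r$, the quantity $|\zeta|-4r$ has derivative at most $-1$ whenever it is at least $5$. Hence $\zeta$ is bounded on bounded time intervals. Moreover, any solution defined for all $t\ge0$ eventually satisfies
\begin{equation}\label{zeta}
|\zeta|\le4r+5\le9r .
\end{equation}

Next let $E=\rho^2|e|^2$. By \eqref{edot}, \eqref{Abound} and Young's inequality,
\begin{equation}\label{Edot}
\begin{split}
\dot E&\le-2KE+2AD(E+\sqrt E)\\
&\le-4E+(D/r)^2(1+E).
\end{split}
\end{equation}
Thus $E$ is bounded on bounded time intervals. Note that $|e|\le\eta(s)$ whenever $E\le s^2$.

\begin{lemma}\label{lem:scan}
Let $n\ge1$ be an integer, $s(t')=n$ and $s(t'')=n+1$ with $t'<t''$. Suppose that on $[t',t'']$:
\begin{enumerate}
\item[(a)] $s\in[n,n+1]$, $|d|\le n+1$, $|\zeta|\le9(n+1)$ and $|e|\le\eta(s)$;
\item[(b)] $N\ge4$ whenever $\theta(s)=0$ and $\dot s\ge0$.
\end{enumerate}
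Then $t''-t'\ge2$.
\end{lemma}

\begin{IEEEproof}
By (a), the speed of $(x_2,r)$ is at most $M_n$. Take a cell, and let $t_a<t_b$ be the first times in $[t',t'']$ at which $s$ equals its endpoints. At $t_a$ we have $\theta=0$ and $\dot s\ge0$, so $(x_2,r)\in\mathcal C_n$ by (b). Let $i$ be the index of this point.

Suppose that $t_b-t_a<\eta_n/M_n$. Consider the first time at which $s$ reaches a point of the cell with $\theta=1$ and $\gamma=g_i$. Then $\dot s\ge0$, and $(x_2,r)$ is within $\eta_n$ of its value at $t_a$. Hence $N>3$, $\alpha=g_i$ and $|x_1-g_i|\le\eta_n$. Now \eqref{trial} gives $\dot s<0$, a contradiction. Each cell therefore takes time at least $\eta_n/M_n$, and there are at least $2M_n/\eta_n$ cells.
\end{IEEEproof}

If $s$ is unbounded along a solution, then each large $n$ has a \emph{crossing interval} $[t',t'']$: $t''$ is the first time with $s=n+1$, and $t'$ is the last earlier time with $s=n$. These intervals have disjoint interiors.

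\begin{lemma}\label{lem:r}
Every solution exists for all $t\ge0$. For all sufficiently large $t$,
\begin{equation}\label{eventually}
r\ge D,\qquad|\zeta|\le9r,\qquad|e|\le\eta(s)\le1/k .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose that the maximal interval of existence is bounded. On it $r$, $\zeta$ and $E$ are bounded, and $r$ stays away from $1$. If $s$ were unbounded, Lemma \ref{lem:scan} would apply to all crossing intervals with large $n$, with (b) holding because $N=s-r$. Their total length would be infinite. So $s$ is bounded, and hence so are $x_2$, $\alpha$ and $e$. The solution stays in a compact set, a contradiction.

To bound $r$ from below, write $d=|d|\ell$ with $|\ell|=1$, and define
\begin{equation*}
\Psi=r-\ell^\top P/D .
\end{equation*}
By \eqref{Pbounds}, $|\Psi-r|\le\frac12$. Outside $\Gamma$ we have $\dot r=1$, so $\dot\Psi\ge\frac12$.

On $\Gamma$ we have $N<1$, $|\xi|<2/k^2$ and $|v|<3r$. Thus $\alpha=\sigma(v)$, $\dot\zeta=-\sqrt k\,\xi$, and
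\begin{equation*}
|u_f|\le L(\sqrt k+k^{1/3})|\xi|\le1 .
\end{equation*}
Also $\dot x=\hat d-d+\col(u_f,0)$. If in addition $r\le D+1$, then \eqref{Gamma} gives $\br{\hat d}<D$, and so $|d|-|\hat d|\ge D-\br{\hat d}$. Consequently
\begin{equation*}
-\ell^\top\dot x\ge D-r+3\ge D/r ,
\end{equation*}
where the last step uses $D\ge r-1\geq0$. Since $P=\beta x$ on $\Gamma$,
\begin{equation*}
\dot\Psi=\dot r\Big(1-\frac{\beta'\ell^\top x}{D}\Big)-\frac{\beta\,\ell^\top\dot x}{D}
\ge-2\mu+\frac\beta r=\frac\beta{2r}.
\end{equation*}

Therefore $\dot\Psi$ exceeds a positive constant whenever $\Psi\le D+\frac12$. From some time on, $\Psi\ge D+\frac12$ and hence $r\ge D$. Then \eqref{Edot} gives $\dot E\le-3E+1$, so eventually $E\le1$. Together with \eqref{zeta}, this proves \eqref{eventually}.
\end{IEEEproof}

\begin{lemma}\label{lem:entry}
Every solution eventually remains in the set $\Omega_d=\Omega\cap\{N\le1,\ r\ge D\}$.
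\end{lemma}

\begin{IEEEproof}
On $\Omega\cap\{r\ge D\}$, write $\dot x_2=-kx_2+(\zeta+\phi-v-d_2)$. The bracket has norm at most $11r$, so $\dot V\le-kV+11cr\sqrt V$ by \eqref{localV}. If also $N\ge1$, then \eqref{kchoice} gives
\begin{equation}\label{Ndot}
\dot N\le-kN+\tfrac k2\sqrt N+2(k^{1/3}+1)N\le-2 .
\end{equation}

Let \eqref{eventually} hold for $t\ge T$. Whenever $N\le2$ we then have $\alpha=\sigma(v)$ and $w\in\Omega$. By \eqref{Ndot}, once $N\le2$ the solution enters $\Omega_d$ and stays there.

Otherwise $N>2$ for all $t\ge T$. Then $\dot r=1$ and $s\ge t-T$. On the crossing intervals with large $n$, hypothesis (a) of Lemma \ref{lem:scan} follows from \eqref{eventually}. If $\theta(s)=0$ and $N\le4$, then $w\in\Omega$ and \eqref{Ndot} gives $\dot s\le-1$. So (b) holds too. Hence $s$ first reaches $n$ no earlier than time $2n-O(1)$, which contradicts $s\ge t-T$.
\end{IEEEproof}

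On $\Omega_d$ we use the variables
\begin{gather*}
q=\phi-d_2,\qquad b=q+\xi,\qquad z=u_0-d_1+k\Sigma q,\\
Y=|b|^2+|q|^2,\qquad W=k^4Y+|z|^2 .
\end{gather*}
Here $q=\dot x_2$, and $z=\dot e$ by \eqref{edot}. Since $kL+1\le k^2$,
\begin{equation}\label{Wcontrols}
|\hat d-d|\le\sqrt{2W},\qquad k^3|x_2|\le\sqrt{2W}.
\end{equation}

\begin{lemma}\label{lem:W}
On $\Omega_d$, $\dot W\le-3W+\dot r^2/4$.
\end{lemma}

\begin{IEEEproof}
Write $a=\sqrt k$ and $S=\chi(|v|/r-3)v$, so that $\dot\zeta=a(S-v+q-b)$. If $S\ne v$, then $|v|>3r$ and $|q|\ge|v|-2r\ge|v|/3$. Thus $|S-v|\le3|q|$ in all cases. Using $\dot v=\dot\zeta-kq-(\dot k/k)\xi$, we obtain
\begin{gather*}
|\dot\zeta+ab|\le4a|q|,\qquad|\dot v+kq|\le5a(|b|+|q|),\\
|\dot v|\le6k(|b|+|q|).
\end{gather*}
From $\dot x_1=\Sigma\dot v+z$ we get $\dot q=\dot v+\Delta$ and $\dot b=\dot\zeta+\Delta$, where
\begin{equation*}
\Delta=(B\Sigma-I)\dot v+Cq+Bz .
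\end{equation*}
By \eqref{Lbounds}, $|\Delta|\le7L(|b|+|q|)+L|z|$. It follows that
\begin{align*}
\tfrac12\dot Y&\le-a|b|^2+9a|b||q|-(k-5a)|q|^2+(|b|+|q|)|\Delta|\\
&\le-\tfrac a2|b|^2-(k-46a)|q|^2+15LY+\tfrac L2|z|^2 .
\end{align*}
As $a\ge47$, this gives $\dot Y\le-(a-30L)Y+L|z|^2$. With $M=k^5$, \eqref{kchoice} yields
\begin{equation}\label{Ydot}
\tfrac{d}{dt}(k^4Y)\le-4k^4Y+M|z|^2 .
\end{equation}

Next, $u_0=-\kappa e$ near $\Omega_d$, so
\begin{equation*}
\dot z=-\kappa z-\kappa'\dot r\,e+\tfrac{d}{dt}(k\Sigma q).
\end{equation*}
We have $|q|\le|v|+2r\le L$ and $|d_1|\le r\le L$. Therefore
\begin{equation*}
|\kappa'e|\le\kappa^{1/3}|u_0|\le\kappa^{1/3}(|z|+M).
\end{equation*}
Also $|\dot q|\le7k(|b|+|q|+|z|)$, and so
\begin{align*}
\big|\tfrac d{dt}(k\Sigma q)\big|&\le k^{4/3}L|q|+kL^2|\dot v|+kL|\dot q|\\
&\le14k^2L^2(|b|+|q|+|z|)\\
&\le M(k^2\sqrt Y+|z|).
\end{align*}
Young's inequality now gives
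\begin{multline*}
\tfrac d{dt}|z|^2\le k^4Y+\tfrac14\dot r^2\\
-\big(2\kappa-2\kappa^{1/3}-4M^2\kappa^{2/3}-M^2-2M\big)|z|^2 .
\end{multline*}
Since $\kappa\ge k^{31}\ge(4M^2)^3$, the bracket is at least $M+3$. Adding \eqref{Ydot} completes the proof.
\end{IEEEproof}

\begin{proposition}\label{prop:suff}
Let Assumption \ref{ass} hold and let $\sigma$ be a smooth right inverse of $\phi_0$. Consider \eqref{plant} in closed loop with \eqref{ctrl}, designed as in Section \ref{sec:design}. For every constant $d$ there is a globally asymptotically and locally exponentially stable equilibrium, at which $x_2=0$ and $r=\bar r:=\br d+7$.
\end{proposition}

\begin{IEEEproof}
By Lemmas \ref{lem:entry} and \ref{lem:W}, every solution eventually satisfies $w\in\Omega_d$ and $W\le1/8$. Then \eqref{Wcontrols} and the identity $\zeta=d_2+b+v-\phi$ give
\begin{equation*}
|\br{\hat d}-D|\le\tfrac12,\qquad k^3|x_2|\le\tfrac12,\qquad|\zeta|\le D+1 .
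\end{equation*}
Whenever $r\le D+6$, we thus have $\dot r\ge\mu(r)\tanh\frac12$. Hence eventually $r\ge D+6$, and from then on $\omega=1$.

On $\Omega_d\cap\{\omega=1\}$ consider the Lyapunov candidate
\begin{equation*}
U=W+(r-\bar r)^2 .
\end{equation*}
With $y=\br{\hat d}+7-r$ we have $\dot r=\mu\tanh y$ and $y\dot r\ge\dot r^2$. By \eqref{Wcontrols}, $|r-\bar r+y|\le\sqrt{2W}$. Therefore
\begin{equation*}
\tfrac d{dt}(r-\bar r)^2\le-2\dot r^2+2\sqrt{2W}|\dot r|\le-\dot r^2+2W,
\end{equation*}
and Lemma \ref{lem:W} gives $\dot U\le-W-\frac34\dot r^2$. On a sublevel set of $U$ both $r$ and $y$ are bounded, so $|y|$ is at most a constant times $|\dot r|$. Since $U\le5W+2y^2$, there is $\epsilon>0$, depending on the sublevel set, such that
\begin{equation}\label{Udot}
\dot U\le-\epsilon U .
\end{equation}
Every solution is therefore bounded, and its limit points are zeros of $U$ in $\Omega_d$ with $|\zeta|\le D+1$.

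At a zero of $U$ in $\Omega_d$ we have $x_2=0$, $r=\bar r$ and $u_0=d_1$. Thus
\begin{equation*}
x_1=\sigma(\zeta)-d_1/\kappa,\qquad\phi_0\big(\sigma(\zeta)-d_1/\kappa\big)=d_2 .
\end{equation*}
Because $|d_1|/\kappa<1/k$, \eqref{Lbounds} shows that the Jacobian in $\zeta$ of the left side of the last equation is within $\frac12$ of $I$ on the ball $|\zeta|\le9\bar r$. That map is therefore injective on the ball. So $U$ has exactly one zero $\bar w$ in $\Omega_d$. All solutions converge to $\bar w$, which must be an equilibrium.

The inequalities defining $\Omega_d$, and those that ensure $\omega=1$, are strict at $\bar w$. Hence \eqref{Udot} holds near $\bar w$. Finally, the map $w\mapsto(b,q,z,r)$ has a nonsingular Jacobian at $\bar w$. Indeed, a vector $\delta w$ in its kernel satisfies, in turn, $\delta r=0$, $\delta x_2=0$, $\delta u_0=0$, $\delta x_1=\Sigma\,\delta\zeta$ and $B\Sigma\,\delta\zeta=0$, so $\delta w=0$. Near $\bar w$, the function $U$ therefore lies between two positive multiples of $|w-\bar w|^2$, and \eqref{Udot} gives exponential stability.
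\end{IEEEproof}

\subsection{Solvability of the regulation problem}

\begin{proposition}[Main result]\label{prop:main}
Under Assumption \ref{ass}, the following statements are equivalent:
\begin{enumerate}
\item[(i)] a controller of some order solves the regulation problem;
\item[(ii)] $\phi_0$ has a smooth right inverse;
\item[(iii)] a controller of order $p+1$ solves the regulation problem.
\end{enumerate}
If $m=p$, they hold exactly when $\phi_0$ is a diffeomorphism. When they hold, the least possible order is $p$ or $p+1$, and it is $p+1$ if the Jacobian of $\phi_0$ loses rank somewhere.
\end{proposition}

\begin{IEEEproof}
Proposition \ref{prop:suff} gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is immediate. The rest follows from Proposition \ref{prop:nec}.
\end{IEEEproof}

\begin{corollary}\label{cor}
Let $\Ham$ be separable and strongly convex, and let $J_{12}=J_{12}(x_2)$ have rank $p$ everywhere. Then a controller of order $p+1$ solves the regulation problem, however $J_1$, $R_1$, $J_2$ and $R_2$ depend on the state.
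\end{corollary}

\begin{IEEEproof}
Assumption \ref{ass} holds by Remark \ref{rem:ass}. The map $\nabla\Ham_1$ is a diffeomorphism. With $J_0=J_{12}(0)$, take $\sigma(v)=(\nabla\Ham_1)^{-1}\big(-J_0(J_0^\top J_0)^{-1}v\big)$.
\end{IEEEproof}

This special case already includes all plants covered by Propositions 2 and 3 of \cite{FDM}.

\begin{remark}
For $p=1$, Assumption \ref{ass} is itself necessary. If it fails for $V=x_2^2$, then $x_2^\circ\phi(\cdot,x_2^\circ)$ is bounded below for some $x_2^\circ\ne0$. For a suitable $d_2$ we then have $x_2^\circ\dot x_2>0$ whenever $x_2=x_2^\circ$, so no solution starting beyond $x_2^\circ$ can approach $0$. Hence, for $p=1$, the problem is solvable if and only if Assumption \ref{ass} and (ii) both hold.
\end{remark}

\begin{remark}
Near $\bar w$ we have $\dot\zeta=-k^{3/2}x_2$. By the implicit function theorem, a locally exponentially stable equilibrium with $x_2=0$ therefore persists under sufficiently small $C^1$ errors in the plant model.
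\end{remark}

\section{Interpretation of the closed loop as a port-Hamiltonian system}\label{sec:ph}

The problem posed in \cite{FDM} also asks that the closed loop be pH. Asymptotically stable systems are known to admit pH representations \cite{Ortega2002,FDOM2020}. We include the argument to show that the matrices are smooth at the equilibrium and independent of $d$.

\begin{proposition}
If a controller solves the regulation problem, then the closed loop, with $w=\col(x,x_c)$, can be written as
\begin{equation*}
\dot w=[J_{cl}(w)-R_{cl}(w)]\nabla\Ham_{cl}(w)-\col(d_1,d_2,0).
\end{equation*}
Here $J_{cl}=-J_{cl}^\top$, $R_{cl}=R_{cl}^\top>0$ and $\Ham_{cl}$ are smooth and independent of $d$. The function $\Ham_{cl}$ is radially unbounded and has its minimum at the undisturbed equilibrium $w_0$.
\end{proposition}

\begin{IEEEproof}
Let $X$ be the closed-loop vector field for $d=0$. By the converse Lyapunov theorem \cite{Kurzweil}, there is a smooth, radially unbounded $W_1$, positive definite about $w_0$, with $\nabla W_1^\top X<0$ for $w\ne w_0$. Let $Q$ be a quadratic Lyapunov function of the linearisation, and choose $\epsilon>0$ with $\nabla Q^\top X\le0$ on $\{Q\le\epsilon\}$. Put $\Ham_{cl}=W_1+h(Q)$, where $h$ is smooth, nondecreasing, the identity near $0$ and constant on $[\epsilon,\infty)$. Write $g=\nabla\Ham_{cl}$.

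The Hessian of $\Ham_{cl}$ at $w_0$ is positive definite, so $g$ is a local coordinate system. Hadamard's lemma gives $X=F_0g$ near $w_0$ with $F_0$ smooth. There $g^\top X$ is at most a negative multiple of $|w-w_0|^2$, so $F_0+F_0^\top<0$ near $w_0$. For $w\ne w_0$, the matrix
\begin{equation*}
F_1=|g|^{-2}\big[Xg^\top-gX^\top+(g^\top X)I\big]
\end{equation*}
satisfies $F_1g=X$ and $F_1+F_1^\top<0$. Both properties are preserved by convex combinations. Patch $F_0$ and $F_1$ by a partition of unity, and split the result into its skew-symmetric and symmetric parts.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Electrical network}

Consider unit inductors with fluxes $x_1$ and unit series resistors, coupled to a unit capacitor with charge $x_2\in\R$ through a transformer with modulated ratios $\tau(x)\in\R^m$:
\begin{equation*}
\dot x_1=-x_1-\tau(x)x_2+u-d_1,\qquad\dot x_2=\tau(x)^\top x_1-d_2 .
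\end{equation*}
Here $\Ham=\frac12|x|^2$ and $J_{12}=-\tau$. In the three cases below $|\tau|\ge1$, so Assumption \ref{ass} holds by Remark \ref{rem:ass}. Assumptions 1--4 of \cite{FDM} hold as well, but $J_{12}$ is not constant.

\emph{1) A solvable plant without a global relative degree.} Let $m=1$ and $\tau=1+\sin^2x_1\sin^2x_2$. Then $\phi_0(x_1)=x_1$, so the problem is solvable with $\sigma(v)=v$. This is so although
\begin{equation*}
\partial_{x_1}\phi=1+\sin^2x_2\,(\sin^2x_1+x_1\sin2x_1)
\end{equation*}
changes sign in $x_1$ for every $x_2\notin\pi\mathbb Z$. No nonzero constant $d_2$ has the form required in \cite{FDOM}.

\emph{2) An unsolvable plant.} Let $m=1$ and $\tau=1+\sin^2x_1$. The map $\phi_0=x_1(1+\sin^2x_1)$ is onto, so an equilibrium with $x_2=0$ can be assigned for each $d$. However, $\phi_0'(0)=1$ and $\phi_0'(3\pi/4)=\frac32-\frac{3\pi}4<0$. Thus $\phi_0$ is not a diffeomorphism, and no controller of any order solves the problem. The constancy of $J_{12}$ in \cite{FDM} therefore cannot simply be dropped.

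\emph{3) A plant that needs the additional state.} Let $m=2$, $x_1=(x_a,x_b)$ and $\tau=\col(1+\sin^2x_a\sin^2x_b,\,0)$. Then $\sigma(v)=(v,0)$ is a right inverse. On the line $x_b=\pi/2$ we have $\partial_{x_b}\phi_0=0$, and $\partial_{x_a}\phi_0$ has a zero by the previous computation. The least order is thus exactly $2$. Appending $p-1$ decoupled circuits with $\tau=1$ gives, for every $p$, a plant whose least order is $p+1$.

\subsection{Mechanical systems}

Let $x_1$ be the momentum and $x_2$ the configuration error of a fully actuated mechanical system, with
\begin{equation*}
\Ham=\tfrac12x_1^\top\mathcal M^{-1}(x_2)x_1+\mathcal V(x_2),\qquad J_{12}=-\mathcal T^\top(x_2),
\end{equation*}
and $J_2=R_2=0$. The mass matrix $\mathcal M$ is positive definite and the kinematic matrix $\mathcal T$ is invertible. The potential, damping and gyroscopic terms are arbitrary smooth functions.

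The map $\phi=\mathcal T\mathcal M^{-1}x_1$ is linear and invertible in $x_1$. Assumption \ref{ass} therefore holds with $V=|x_2|^2$, and $\sigma(v)=\mathcal M(0)\mathcal T^{-1}(0)v$. By Proposition \ref{prop:suff}, the configuration is globally regulated to its set-point under all constant force and velocity disturbances.

The case of a non-constant mass matrix was left open in \cite{FDM}. The equilibrium obtained in \cite{FDOM} satisfies $\nabla_{x_2}\Ham=0$, which in general displaces the configuration when $d_2\ne0$. Adaptive backstepping \cite{KKK} also applies to this example. It estimates all $2m$ disturbance components, whereas \eqref{ctrl} has $m+1$ states.

\section{Conclusion}\label{sec:concl}

For pH plants satisfying Assumption \ref{ass}, global asymptotic and local exponential regulation under arbitrary constant disturbances is possible by smooth dynamic state feedback exactly when the steady-state map has a smooth right inverse. A controller of order $p+1$ then suffices, and this order is optimal over the class.

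The construction establishes solvability, and it is not tuned for practical use. It needs the full model, its gains are very conservative, and the closed-loop Hamiltonian is not explicit. Where the hypotheses of \cite{FDM} hold, the law \eqref{old} is simpler and needs no knowledge of $J_2$ or $R_2$. It remains to determine exactly which solvable plants admit order $p$, and how far Assumption \ref{ass} can be weakened for $p\ge2$.

\end{document}
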